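# A short proof of the error bounds for strongly monotone vector equilibrium problems ordered by a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Hung, Novo and Tam bounded the distance to the solution set of a vector equilibrium problem, ordered by the cone of a matrix $A$, in terms of a regularized gap function and of its Moreau–Yosida regularization. Their hypotheses include strong monotonicity, positive row sums of $A$, a small regularization parameter, and a common solution of the scalar problems given by the rows of $A$. Under these four hypotheses we derive both bounds from one vector inequality, with no loss in the constants. The gap function property follows from the bounds, so no convexity, compactness or continuity is needed. We also show that the common solution hypothesis can be dropped when the feasible set is compact and convex and the bifunction is continuous in its first argument and cone-convex in its second.

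**Keywords** Vector equilibrium problem · Regularized gap function · Error bound · Polyhedral cone · Ky Fan inequality

**Mathematics Subject Classification** 90C33 · 90C29 · 49J40

## 1 Introduction

Optimization problems, variational inequalities and network flow models can all be written as equilibrium problems [2,6]. Given a set $\mathcal C$ and a real bifunction $\varphi$ vanishing on the diagonal, the scalar problem is to

$$\text{find } x^*\in\mathcal C \text{ such that } \varphi(x^*,y)\ge0 \text{ for all } y\in\mathcal C .$$

A gap function is a nonnegative function whose zeros are exactly the solutions. An error bound converts its value at a feasible point into an estimate of the distance to the solution set.

For variational inequalities, gap functions go back to Auslender [1] and their regularization to Fukushima [7]. Error bounds under strong monotonicity were obtained by Taji, Fukushima and Ibaraki [15] and by Yamashita and Fukushima [18], who also treated the Moreau–Yosida regularization. Mastroeni [12] extended the theory to scalar equilibrium problems.

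In the vector case, error bounds have been studied for variational inequalities [3,4], for multiobjective optimization [5,17], and for equilibrium problems ordered by the nonnegative orthant [11] or by a $p$-order cone [16]. Hung, Novo and Tam [10] considered polyhedral cones. Their main result is the error bound [10, Theorem 3.3], together with its Moreau–Yosida counterpart [10, Theorem 3.4]. They first establish finiteness, continuity and the gap function property, using convexity and compactness. They then prove the main bound by selecting an active row of the matrix and estimating along that row.

The purpose of this paper is to give a simpler proof. Theorem 3.2 below contains both error bounds at full strength, and its proof uses only the definitions and the Cauchy–Schwarz inequality. There are three simplifications.

- One vector inequality treats all rows at once, so no active row is selected.
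- Under the hypotheses of the error bounds, the gap function property follows from the bounds. The four preparatory results [10, Proposition 3.1, Theorem 3.1, Lemma 3.1, Theorem 3.2] can be omitted, along with their convexity, compactness and continuity assumptions.
- Without monotonicity, one short argument proves both gap function theorems for cone-convex bifunctions (Theorem 3.1). The Moreau–Yosida case needs continuity in the first argument, but no compactness.

Evaluating the gap function's supremand at a solution is the classical device of [12,15,18], and it is also used in [10]. For the first error bound taken alone, our proof is therefore a shorter form of the same idea.

The shorter form shows that the solution used in the proof may depend on the point being estimated. This leads to Theorem 3.3, which implies that the common solution hypothesis in [10, Theorem 3.4] is redundant.

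Section 2 fixes the notation and Sect. 3 contains the proofs. Section 4 treats the network model of [10], and Sect. 5 concludes.

## 2 Preliminaries and notations

Let $\mathcal C$ be a nonempty subset of a real normed space $X$, and let $F:\mathcal C\times\mathcal C\to\mathbb R^m$ satisfy $F(x,x)=0$ for all $x\in\mathcal C$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)^\top\in\mathbb R^m$. For a matrix $A\in\mathbb R^{p\times m}$ with no zero row, put
$$\mathcal G_A=\{v\in\mathbb R^m: Av\ge0\}.$$
The problem $\mathrm{VEP}(\mathcal C,F,\mathcal G_A)$ asks for $x^*\in\mathcal C$ such that
$$F(x^*,y)\notin-\operatorname{int}\mathcal G_A\qquad\text{for all }y\in\mathcal C. \tag{1}$$
We write $\mathbf S$ for its solution set and $d(x,\mathbf S)=\inf_{z\in\mathbf S}\|x-z\|$.

The absence of zero rows is also used in [10, Remark 2.1], and it follows from hypothesis $(\mathcal H_A)$ of the error bounds. We need no condition on the rank of $A$.

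We have $\operatorname{int}\mathcal G_A=\{v:Av>0\}$. Indeed, the set on the right is open and lies in $\mathcal G_A$. Conversely, if a row $a_i\neq0$ satisfies $\langle a_i,v\rangle=0$, then $v-sa_i\notin\mathcal G_A$ for all $s>0$, so $v$ is not an interior point. Thus, with
$$\sigma(v)=\max_{1\le i\le p}(Av)_i,\qquad \varphi(x,y)=\sigma(F(x,y)),$$
we obtain
$$\mathbf S=\{x\in\mathcal C:\ \varphi(x,y)\ge0\text{ for all }y\in\mathcal C\}. \tag{2}$$
Such scalarization by a sublinear function is standard; see [8,13].

**Definition 2.1** We say that $F$ is *$\mathcal G_A$-convex in the second argument* if $\mathcal C$ is convex and $y\mapsto(AF(x,y))_i$ is convex for every $x\in\mathcal C$ and every $i$.

This agrees with [10, Definition 3.2]. Since $F(x,x)=0$, it implies
$$\varphi(x,x+t(y-x))\le t\,\varphi(x,y)\qquad(x,y\in\mathcal C,\ 0\le t\le1). \tag{3}$$

The following classical result is used only for the extension in Theorem 3.3. It plays no part in our proofs of the results of [10].

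**Proposition 2.1** (Ky Fan [6]) *Let $\mathcal C$ be nonempty, compact and convex, and let $g:\mathcal C\times\mathcal C\to\mathbb R$ vanish on the diagonal. Suppose that each $g(\cdot,y)$ is upper semicontinuous and each $g(z,\cdot)$ is convex. Then some $z\in\mathcal C$ satisfies $g(z,y)\ge0$ for all $y\in\mathcal C$.*

## 3 Main results

Fix $\gamma,\delta>0$ and functions $\varrho,\psi:\mathcal C\times\mathcal C\to\mathbb R_+$. As in [10], we assume throughout that there are constants $\beta\ge2\alpha>0$ and $\theta\ge2\eta>0$ such that, for all $x,y\in\mathcal C$,
$$\alpha\|x-y\|^2\le\varrho(x,y)\le(\beta-\alpha)\|x-y\|^2,$$
$$\eta\|x-y\|^2\le\psi(x,y)\le(\theta-\eta)\|x-y\|^2 .$$
We do not require differentiability. Put $c=\gamma(\beta-\alpha)$ and define
$$\Omega(x)=\sup_{y\in\mathcal C}\{-\varphi(x,y)-\gamma\varrho(x,y)\}, \tag{4}$$
$$\Delta(x)=\inf_{u\in\mathcal C}\{\Omega(u)+\delta\psi(x,u)\}. \tag{5}$$
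These are the functions $\Omega^\varrho_\gamma$ and $\Delta^\psi_{\Omega^\varrho_\gamma,\delta}$ of [10]. Taking $y=x$ in (4) and $u=x$ in (5), and using (2), we see that
$$0\le\Delta\le\Omega\ \text{ on }\mathcal C,\qquad \Delta=\Omega=0\ \text{ on }\mathbf S. \tag{6}$$
The upper bound on $\varrho$ gives
$$\Omega(x)\ge-\varphi(x,y)-c\|x-y\|^2\qquad(x,y\in\mathcal C). \tag{7}$$

**Definition 3.1** A function $\mathcal C\to[0,+\infty]$ is a *gap function* for (1) if its zero set is $\mathbf S$.

We begin with the gap function property in the absence of monotonicity. The error bounds do not depend on this result.

**Theorem 3.1** *Let $F$ be $\mathcal G_A$-convex in the second argument. Then $\Omega$ is a gap function. If, in addition, $F(\cdot,y)$ is continuous for every $y\in\mathcal C$, then $\Delta$ is a gap function.*

*Proof* By (6), it suffices to prove positivity at each $x\in\mathcal C\setminus\mathbf S$. Choose $y\in\mathcal C$ with $\varphi(x,y)<0$, and then $t\in(0,1]$ with $ct\|x-y\|^2<-\varphi(x,y)$. Put
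$$w=x+t(y-x),\qquad h(u)=-\varphi(u,w)-c\|u-w\|^2 .$$
Then $\Omega\ge h$ by (7), while (3) gives
$$h(x)\ge t\big(-\varphi(x,y)-ct\|x-y\|^2\big)>0 .$$
Hence $\Omega(x)>0$.

Under the additional assumption, $h$ is continuous. So there is $r>0$ such that $h(u)\ge h(x)/2$ whenever $u\in\mathcal C$ and $\|u-x\|<r$. For every other $u\in\mathcal C$ we have $\delta\psi(x,u)\ge\delta\eta r^2$. Therefore $\Delta(x)\ge\min\{h(x)/2,\ \delta\eta r^2\}>0$. □

**Remark 3.1** The segment argument for $\Omega$ is classical; compare [12] and, for several criteria, [17, Theorem 3.3]. The continuous minorant $h$ lets the same argument handle $\Delta$. It replaces the continuity of $\Omega$, for which compactness is assumed in [10].

**Remark 3.2** Gap functions in [10] are real-valued. Under the convexity assumption of Theorem 3.1, $\Omega(x)$ and $\Delta(x)$ are finite whenever $\varphi(x,\cdot)$ is bounded below near $x$. Indeed, suppose that $\varphi(x,y)\ge-M$ for $\|x-y\|\le r$. Then (3) gives
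$$\varphi(x,y)\ge-M\max\{1,\|x-y\|/r\}\qquad(y\in\mathcal C),$$
and the quadratic lower bound on $\varrho$ makes (4) finite. This covers continuous $F$. It also covers finite-dimensional $X$, where a real convex function on a convex set has an affine minorant.

We do not reproduce the unrestricted finiteness assertion of [10, Proposition 3.1], because it can fail. Let $\ell$ be a discontinuous linear functional on a Hilbert space $X=\mathcal C$, and take $A=(1)$ and $F(x,y)=\ell(x)\ell(y-x)$. Then $\mathbf S=\ker\ell$, and $\Omega=+\infty$ outside $\mathbf S$. This is why Definition 3.1 allows the value $+\infty$. The error bounds are unaffected.

For the error bounds we use the hypotheses of [10], written in vector form.

- $(\mathcal H_F)_1$: There is $z\in\mathcal C$ such that $AF(z,y)\ge0$ for all $y\in\mathcal C$.
- $(\mathcal H_F)_2$: There is $\xi>0$ such that $F(x,y)+F(y,x)+\xi\|x-y\|^2e\in-\mathcal G_A$ for all $x,y\in\mathcal C$.
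- $(\mathcal H_A)$: $Ae>0$.

Put
$$\mu=\xi\min_{1\le i\le p}(Ae)_i,\qquad \kappa=\mu-c=\xi\min_{1\le i\le p}\sum_{k=1}^m a_{ik}-\gamma(\beta-\alpha).$$

**Theorem 3.2** (Main theorem) *Assume $(\mathcal H_F)_1$, $(\mathcal H_F)_2$, $(\mathcal H_A)$ and $\kappa>0$. Then, for every $x\in\mathcal C$,*
$$d(x,\mathbf S)\le\sqrt{\frac{\Omega(x)}{\kappa}} \tag{8}$$
*and*
$$d(x,\mathbf S)\le\sqrt{\Big(\frac1\kappa+\frac1{\delta\eta}\Big)\Delta(x)} . \tag{9}$$

*Proof* By (2), the point $z$ in $(\mathcal H_F)_1$ satisfies
$$z\in\mathbf S,\qquad AF(z,x)\ge0. \tag{10}$$
Together with $(\mathcal H_F)_2$, this gives
$$AF(x,z)\le AF(x,z)+AF(z,x)\le-\xi\|x-z\|^2Ae. \tag{11}$$
Thus $\varphi(x,z)\le-\mu\|x-z\|^2$, and (7) yields $\Omega(x)\ge\kappa\|x-z\|^2$. This proves (8).

For any $u\in\mathcal C$, the bound (8) at $u$ and the Cauchy–Schwarz inequality in $\mathbb R^2$ give
$$
\begin{aligned}
d(x,\mathbf S)\le d(u,\mathbf S)+\|x-u\|
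&\le\sqrt{\frac{\Omega(u)}{\kappa}}+\sqrt{\frac{\delta\psi(x,u)}{\delta\eta}}\\
&\le\sqrt{\Big(\frac1\kappa+\frac1{\delta\eta}\Big)\big(\Omega(u)+\delta\psi(x,u)\big)} .
\end{aligned}
$$
Taking the infimum over $u$ proves (9). □

**Corollary 3.1** *Under the hypotheses of Theorem 3.2, $\mathbf S$ is a singleton, and $\Omega$ and $\Delta$ are gap functions.*

*Proof* By (11), $\varphi(x,z)<0$ for $x\ne z$, so $\mathbf S=\{z\}$. Both functions vanish at $z$ by (6), and they are positive elsewhere by (8) and (9). □

**Remark 3.3** Inequality (8) is the conclusion of [10, Theorem 3.3]. Inequality (9) implies the conclusion of [10, Theorem 3.4], because
$$\frac1\kappa+\frac1{\delta\eta}\le\frac{2}{\min\{\kappa,\delta\eta\}} .$$
The constant in (9) is strictly smaller unless $\kappa=\delta\eta$. Every hypothesis of Theorem 3.2 that enters either bound is assumed in the corresponding theorem of [10].

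This completes the proof of the error bounds of [10]. By Corollary 3.1, their hypotheses cover only problems with a unique solution. However, our proof uses $(\mathcal H_F)_1$ only through (10), where $z$ may depend on $x$. This gives the following extension.

**Theorem 3.3** *Let $\mathcal C$ be compact and convex. Let $F$ be $\mathcal G_A$-convex in the second argument, with $F(\cdot,y)$ continuous for every $y\in\mathcal C$. Then for every $x\in\mathcal C$ there is a point $z$ satisfying (10). If also $(\mathcal H_F)_2$ and $(\mathcal H_A)$ hold and $\kappa>0$, then (8) and (9) hold for every $x\in\mathcal C$.*

*Proof* Fix $x\in\mathcal C$ and define
$$g(z,y)=\sigma\big(F(z,y)-F(z,x)\big)-\sigma\big(-F(z,x)\big).$$
This function is continuous in $z$, convex in $y$, and zero when $y=z$. By Proposition 2.1, there is $z\in\mathcal C$ with $g(z,y)\ge0$ for all $y\in\mathcal C$.

Since $\sigma$ is subadditive, $\varphi(z,y)\ge g(z,y)\ge0$ for all $y$, so $z\in\mathbf S$. The choice $y=x$ gives $\sigma(-F(z,x))\le0$, that is, $AF(z,x)\ge0$. Hence (10) holds. Since $x$ was arbitrary, the rest of the proof of Theorem 3.2 applies unchanged. □

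**Remark 3.4** All hypotheses of Theorem 3.3 are assumed in [10, Theorem 3.4], so $(\mathcal H_F)_1$ can be deleted from that theorem.

The bifunction $g$ is modelled on a known construction. If $F(z,y)=\Phi(y)-\Phi(z)$, the point $z$ above minimizes $\sigma(\Phi(\cdot)-\Phi(x))$, which is a reference point scalarization as in [14]. For strongly convex multiobjective problems, error bounds that allow many solutions are already known [5,17]. See also [3,4] for vector variational inequalities. We claim no priority in those special cases.

**Remark 3.5** If $F$ is $\mathcal G_A$-convex in the second argument, the restriction $\kappa>0$ can be removed from Theorems 3.2 and 3.3 by changing the constant. Apply (7) with $y=x+t(z-x)$. Then (3) and (11) give
$$\Omega(x)\ge(\mu t-ct^2)\|x-z\|^2\qquad(0\le t\le1).$$
So (8) and (9) hold for every $\gamma>0$ with $\kappa$ replaced by
$$\max_{0\le t\le1}(\mu t-ct^2)=\begin{cases}\mu-c,&c\le\mu/2,\\ \mu^2/(4c),&c>\mu/2.\end{cases}$$
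For scalar variational inequalities, compare [9].

The next example shows that Theorem 3.3 covers problems outside the scope of [10], and that its bounds can be attained.

**Example 3.1** Let $\mathcal C=[-2,2]$, let $A$ be the $2\times2$ identity matrix, and put
$$F(x,y)=\big((x-1)(y-x),\ (x+1)(y-x)\big)^\top .$$
Then $\mathbf S=[-1,1]$, and $(\mathcal H_F)_2$ holds with $\xi=1$. The scalar problems given by the two rows have the unique solutions $1$ and $-1$, so $(\mathcal H_F)_1$ fails.

Take $\varrho(x,y)=\psi(x,y)=(x-y)^2$, $\alpha=\eta=1$, $\beta=\theta=2$ and $\gamma=\frac12$. Then $\kappa=\frac12$, and Theorem 3.3 applies. For $x>1$, the supremum in (4) is the maximum of $(x-1)s-\frac12s^2$ over $s=x-y\in[0,x+2]$. It is attained at $s=x-1$. Using symmetry and (6), and then minimizing in (5), we find
$$\Omega(x)=\tfrac12\,d(x,\mathbf S)^2,\qquad \Delta(x)=\frac{d(x,\mathbf S)^2}{2+1/\delta}.$$
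Thus (8) and (9) are equalities on all of $\mathcal C$.

**Remark 3.6** In this example $\Omega(0)=0$, but neither row satisfies $-F_i(0,y)\le\gamma\varrho(0,y)$ for all $y$. So the row $i_0$ in the proof of [10, Theorem 3.1] cannot in general be chosen independently of $y$. The proof of Theorem 3.1 above avoids that step.

## 4 Application to a vector network equilibrium problem

We use the model of [10, Sect. 4]. A network has $N$ paths, partitioned into nonempty sets $\mathcal P_w$ according to their origin–destination pair $w\in\mathcal W$. Given demands $\hat d_w\ge0$, the feasible path flows form the nonempty compact convex set
$$\mathbf H=\Big\{\mathbf f\in\mathbb R^N_+:\ \sum_{k\in\mathcal P_w}f_k=\hat d_w\ \text{ for all }w\in\mathcal W\Big\}.$$
The $k$th column of $\mathcal T(\mathbf f)\in\mathbb R^{m\times N}$ is the vector cost of path $k$. The associated vector variational inequality is problem (1) with
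$$\mathcal C=\mathbf H,\qquad F(\mathbf f,\mathbf h)=\mathcal T(\mathbf f)(\mathbf h-\mathbf f).$$
Let $\mathbf S$, $\Omega$ and $\Delta$ refer to these data, and consider the following hypotheses.

- $(\mathcal H_{\mathcal T})_1$: Some $\mathbf f\in\mathbf H$ satisfies $\mathcal T(\mathbf f)(\mathbf h-\mathbf f)\in\mathcal G_A$ for all $\mathbf h\in\mathbf H$.
- $(\mathcal H_{\mathcal T})_2$: There is $\xi>0$ such that $(\mathcal T(\mathbf f)-\mathcal T(\mathbf h))(\mathbf f-\mathbf h)-\xi\|\mathbf f-\mathbf h\|^2e\in\mathcal G_A$ for all $\mathbf f,\mathbf h\in\mathbf H$.
- $(\mathcal H_{\mathcal T})_3$: $\mathcal T$ is continuous on $\mathbf H$.

**Theorem 4.1**

(i) *The function $\Omega$ is a real-valued gap function. Under $(\mathcal H_{\mathcal T})_3$, so is $\Delta$.*

(ii) *Assume $(\mathcal H_{\mathcal T})_2$, $(\mathcal H_A)$, $\kappa>0$, and at least one of $(\mathcal H_{\mathcal T})_1$ and $(\mathcal H_{\mathcal T})_3$. Then $\mathbf S\ne\emptyset$, and (8) and (9) hold at every feasible flow.*

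*Proof* The bifunction $F$ is affine in its second argument, so (i) follows from Theorem 3.1 and Remark 3.2. For these data, $(\mathcal H_{\mathcal T})_1$ and $(\mathcal H_{\mathcal T})_2$ are exactly $(\mathcal H_F)_1$ and $(\mathcal H_F)_2$. Hence (ii) follows from Theorem 3.2 under $(\mathcal H_{\mathcal T})_1$, and from Theorem 3.3 under $(\mathcal H_{\mathcal T})_3$. □

**Remark 4.1** Theorem 4.1 contains [10, Theorems 4.1 and 4.2]. For continuous costs, it no longer requires a flow that solves all $p$ scalar problems simultaneously.

## 5 Conclusions

The error bounds of [10] follow from the vector inequality (11) and the Cauchy–Schwarz inequality. Under the same hypotheses, the bounds imply the gap function property. The proof needs the common solution only to supply, for each feasible $x$, a solution $z$ with $F(z,x)\in\mathcal G_A$. Ky Fan's inequality supplies such a solution when $\mathcal C$ is compact and convex and $F$ is continuous in its first argument and $\mathcal G_A$-convex in its second. In that setting the bounds extend to strongly monotone problems with more than one solution.
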